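# Limits of Modular Compilation for Answer Set Programming with Generalized Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized atoms, such as aggregates and external atoms, are often implemented by compiling them away one rule at a time. Known complexity results call for disjunction in such a compilation only if the atoms are non-convex. We prove, without complexity assumptions, that it can be needed for monotone atoms as well. We consider all rule-by-rule compilations that map short normal rules to disjunction-free programs of bounded size, where size counts occurrences of atoms. Auxiliary atoms may be shared freely.

For every monotone atom, the least size of such a compilation that avoids disjunction and preserves the number of answer sets is the size of the smallest Horn definition of the atom, up to a constant factor and a linear term. The polynomial-time atom for perfect matchings in $k\times k$ bipartite graphs therefore requires size $2^{k^{1/3-o(1)}}$. Polynomial size can be restored by using disjunction, by duplicating answer sets, or by giving normal rules a logarithmic overhead, and we prove a lower bound for each option. Finally, we show that a compilation of this kind that avoids disjunction and merely preserves consistency exists exactly for the convex atoms.

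## Introduction

Practical languages for Answer Set Programming (ASP) allow rule bodies to test a property of a whole set of atoms. Aggregates, abstract constraints, and calls to external sources are all of this kind, and Alviano and Faber (2014) treat them together as *generalized atoms*. Recursion through such atoms has been given several meanings, among them the FLP semantics (Faber, Pfeifer, and Leone 2011), the PSP semantics (Pelov, Denecker, and Bruynooghe 2007; Son and Pontelli 2007), and the SFLP semantics (Alviano and Faber 2014). These agree on convex atoms. Convexity is also a complexity boundary. For disjunction-free programs with polynomial-time atoms, FLP answer set existence is NP-complete in the convex case (Liu and Truszczyński 2006) and $\Sigma^P_2$-complete otherwise (Alviano and Faber 2013).

Alviano and Faber (2014) raised the problem of removing generalized atoms compactly while keeping answer sets in one-to-one correspondence, and gave a rewriting for atoms in disjunctive normal form. Alviano, Faber, and Gebser (2015) then obtained a polynomial, faithful, and modular translation for the common aggregates, which was adopted in gringo. Redl (2019) treated external atoms. All of these constructions introduce disjunction, as the complexity results suggest for non-convex atoms. Monotone sums, in contrast, can be removed without it (Bomanson, Gebser, and Janhunen 2014).

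One would expect the same for every monotone atom that is computable in polynomial time. The complexity classes match, and a normal program can evaluate any Boolean circuit. As an example, consider a rule stating that a project is staffed once the available workers can be matched to its tasks, in a program where staffed projects make further workers available. The body of this rule is monotone and easy to evaluate, and its meaning is undisputed.

We show that this atom has no polynomial, faithful, and modular translation into normal programs, when atoms count as single symbols. The result covers any translation that works rule by rule. It may rewrite the normal rules too, it may share auxiliary atoms between rules, and it need only preserve the *number* of answer sets.

The bound follows from a trade-off that holds for every monotone atom $A$ of arity $n$. Suppose that short normal rules are mapped to disjunction-free programs of bounded size. Let $s$ be the size of the translation of a rule with body $A$, let $b$ be the product of the sizes of its disjunctive heads, and let $t$ be the factor by which each such rule may multiply the number of answer sets. Then

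$$(s+n)\cdot b\cdot t=\Omega(\mathit{hs}(A)),$$

where $\mathit{hs}(A)$ is the size of the smallest Horn definition of $A$. For $b=t=1$ this is tight. Thus negation in the target program saves no more than a constant factor and a linear term. Horn size is polynomially related to monotone circuit size, for which exponential lower bounds are known. One can escape the trade-off by attaching level numbers to all atoms, at a logarithmic cost for every normal rule. We prove that this cost is unavoidable for the matching atom.

Our second result concerns non-convex atoms. Under the same condition on normal rules, they need disjunction at any size, even if only consistency is to be preserved. For the aggregate $\mathit{COUNT}\neq k$ over $n$ atoms, with $0<k<n$, we obtain $b\geq\binom nk+1$.

The next section fixes the language and the notion of compilation. We then show that every compilation has a regular form on an infinite set of atoms. The two sections after that contain the lower bounds for monotone and for non-convex atoms. The corresponding constructions follow, and the conclusion discusses related techniques.

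## Programs and Compilations

### Syntax and Semantics

Let $\mathcal B$ be a countably infinite set of propositional atoms, and let $[n]=\{1,\dots,n\}$. An interpretation is a set of atoms.

**Definition 1.** A *generalized atom* of arity $n\geq1$ is a family $A$ of subsets of $[n]$. We write $z\models A$ for $z\in A$. An interpretation $I$ satisfies $A(x_1,\dots,x_n)$ if $\{i\mid x_i\in I\}\models A$. The atom is *monotone* if $z\models A$ and $z\subseteq z'$ imply $z'\models A$. It is *convex* if $z\models A$, $z''\models A$, and $z\subseteq z'\subseteq z''$ imply $z'\models A$.

**Example 1.** The atom $\mathit{PM}_k$ has one argument for each edge of the complete bipartite graph $K_{k,k}$, and holds if the true edges contain a perfect matching. It is monotone and computable in polynomial time. The atom $\mathit{COUNT}\neq k$ holds of $z$ if $|z|\neq k$. It is not convex when $0<k<n$.

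A *rule* $H\leftarrow B$ has a possibly empty disjunction $H$ of atoms as its head. Its body $B$ is a generalized atom or a conjunction of literals $a$ and ${\sim}a$. In the latter case the rule is *standard*. A *program* is a finite set of rules. Its *size* is the number of rules plus the number of occurrences of atoms. Its *branching* is the product of the sizes of its nonempty heads, so branching 1 means that it is disjunction-free.

**Definition 2 (Answer Sets).** The reduct $P^I$ consists of the rules of $P$ whose bodies are true in $I$. A model $I$ of $P$ is an *answer set* if no proper subset of $I$ is a model of $P^I$. The set of answer sets is denoted by $\mathit{AS}(P)$.

This is the FLP semantics, and on standard programs it is the usual one. The SFLP semantics is obtained by requiring supported models in both places. It agrees with FLP on programs with convex bodies, and on programs that contain $a\leftarrow a$ for each of their atoms (Alviano and Faber 2014).

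We use three elementary facts.

- An answer set contains only atoms that occur in heads.
- When subsets of $I$ are checked against $P^I$, negative literals can be deleted.
- Let $P$ be disjunction-free with convex bodies, and let $I\models P$. For $J\subseteq I$, let $T(J)$ be the set of heads of rules in $P^I$ whose bodies hold in $J$. Then $T$ is monotone, and $I$ is an answer set if and only if it is the least fixpoint of $T$.

In particular, if all rules other than constraints have atomic heads and monotone bodies, their least model is the only possible answer set. It is an answer set exactly if it satisfies the constraints.

### Compilations

A *small rule* is a standard rule with at most one head atom and at most two body literals. An *$A$-rule* has the form $h\leftarrow A(x_1,\dots,x_n)$ with $n+1$ distinct atoms. An *$A$-program* consists of small rules and $A$-rules over $\mathcal B$. Lower bounds for this language carry over to every larger one.

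**Definition 3 (Compilation).** A *compilation* for $A$ assigns a standard program $\tau(r)$, possibly with atoms outside $\mathcal B$, to every small rule and every $A$-rule $r$. For some positive integers $c$, $s$, and $b$, it must satisfy the following conditions:

1. For every small rule $r$, the program $\tau(r)$ is disjunction-free and has size at most $c$.
2. For every $A$-rule $r$, the program $\tau(r)$ has size at most $s$ and branching at most $b$.

We call $c$ the *overhead*, $s$ the *size*, and $b$ the *branching* of $\tau$. We put $\tau(P)=\bigcup_{r\in P}\tau(r)$.

**Definition 4 (Correctness).** A compilation *preserves consistency* if every $A$-program $P$ has an answer set exactly when $\tau(P)$ has one. It has *multiplicity* $t\geq1$ if

$$|\mathit{AS}(P)|\leq|\mathit{AS}(\tau(P))|\leq t^{\#P}\,|\mathit{AS}(P)|$$

for every $A$-program $P$, where $\#P$ is the number of $A$-rules in $P$. It is *parsimonious* if it has multiplicity 1.

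A compilation need not be computable, keep the original atoms, or treat different atoms alike. Translations of different rules may share auxiliary atoms, as they do in Pearce et al. (2002) and Alviano and Leone (2015). With atoms counted as single symbols, a polynomial, faithful, and modular translation into normal programs (Janhunen 2006) gives parsimonious compilations of constant overhead, polynomial size, and branching 1.

**Definition 5 (Horn Size).** A *Horn definition* of a monotone atom $A$ is a standard program $Q$ without negation in which every rule has exactly one head atom. It has input atoms $a_1,\dots,a_n$, which occur in no head, and a further atom $g$. The least model of $Q\cup\{a_i\leftarrow\ \mid i\in z\}$ must contain $g$ exactly if $z\models A$. The least size of such a program is denoted by $\mathit{hs}(A)$.

A monotone circuit gives a Horn definition of proportional size. Conversely, unrolling the fixpoint iteration gives a monotone circuit of size $O(\mathit{hs}(A)^2)$. Cavalar et al. (2025, Theorem 1) prove that monotone circuits for $\mathit{PM}_k$ have size at least $2^{k^{1/3-o(1)}}$. Hence

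$$\mathit{hs}(\mathit{PM}_k)\geq 2^{k^{1/3-o(1)}}.\tag{1}$$

## Templates

We first determine how the translations of different rules can overlap. Identify $\mathcal B$ with the positive integers. A *form* is either a small rule whose atoms are exactly $1,\dots,k$ for some $k\leq3$, or the rule $n+1\leftarrow A(1,\dots,n)$. For a form $F$ with $k$ atoms and an increasing $k$-tuple $v$, the rule $F[v]$ is obtained by replacing each $i$ with $v_i$.

A *term* is an expression $f(v)$, where $f$ is a function symbol and $v$ is an increasing, possibly empty, tuple of atoms. A *template* for $F$ is a standard program $T_F$ whose atoms are terms over $1,\dots,k$. The program $T_F[v]$ is obtained by the same replacement.

**Lemma 1.** *For every compilation $\tau$ there are an infinite set $H\subseteq\mathcal B$, templates $T_F$, and an injective identification of the terms over $H$ with atoms, such that $\tau(F[v])=T_F[v]$ for all forms $F$ and all increasing tuples $v$ from $H$.*

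*Proof.* We start with $H=\mathcal B$ and shrink it finitely many times. For each $F$ and $v$, number the atoms of $\tau(F[v])$ consecutively and replace them by their numbers. Sizes are bounded, so only finitely many programs result. By Ramsey's theorem we may assume that the result depends on $F$ alone.

Let $\varphi(v)$ be the atom with a given number in $\tau(F[v])$. The canonical Ramsey theorem (Erdős and Rado 1950) states that for any function $\varphi$ on increasing $k$-tuples there are an infinite subset and a set $S\subseteq[k]$ such that, on this subset, $\varphi(v)=\varphi(v')$ holds exactly if $v$ and $v'$ agree at the positions in $S$. Apply it to each of the finitely many functions $\varphi$. Then keep only every $(n+3)$-th element of $H$. Every increasing $|S|$-tuple can now be padded with discarded elements to an increasing $k$-tuple in which it occupies the positions $S$. Thus $\varphi(v)=f(v|_S)$ for an injective function $f$ defined on all increasing $|S|$-tuples from $H$.

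It remains to compare two such functions $f$ and $f'$. A pair of tuples $(v,v')$ has one of finitely many order patterns. By Ramsey's theorem we may assume that, for each pattern, $f(v)=f'(v')$ holds always or never. Suppose that it holds for a pattern with $v\neq v'$. One of the tuples, say $v'$, has an entry that the other lacks. Choose a pair with this pattern in which that entry can be moved to the next element of $H$ without changing the pattern. This gives two tuples with the same value under $f'$, a contradiction. Hence $f$ and $f'$ are equal or have disjoint ranges. We take the distinct functions as the function symbols. ∎

From now on, the atoms of a source program are linearly ordered so that every rule is an instance of a form. Such a program can be renamed into $H$, preserving the order and the number of answer sets. We may therefore assume that $\tau$ is given by templates on all such programs. Two properties follow:

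- The terms in $\tau(r)$ have only atoms of $r$ as arguments.
- An order-preserving renaming of $r$ renames $\tau(r)$ accordingly.

Let $U$ be the set of unary symbols in the templates of small rules, and let $u=|U|$. Let $\Gamma$ be the set of nullary terms in all templates. The number of small forms is an absolute constant, so $u=O(c)$ and $|\Gamma|\leq s+O(c)$. The *label* of a source atom $a$ in a set $M$ of terms is $\{f\in U\mid f(a)\in M\}$.

## Monotone Atoms

This section proves the main result.

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. If a monotone atom $A$ of arity $n$ has a compilation with overhead $c$, size $s$, branching $b$, and multiplicity $t$, then*

$$\mathit{hs}(A)\leq 2^{2^{\kappa c}}\cdot b\cdot t\cdot(s+n).$$

The difficulty is that a compiled program can guess which arguments of $A$ are derived before the head, and then check the guess with an arbitrary circuit. We will build a program in which the arguments derived earlier and those derived later have the same label. The bound on multiplicity then leaves only a few possible guesses. The reducts that belong to these guesses must together compute $A$, and reducts have no use for negation.

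Fix $A$ and $\tau$ as in the theorem. We may assume that $A$ has a model.

A *block* $W$ with *sources* $y_1,\dots,y_n$ and *output* $o$ consists of the rules

$$x_i\leftarrow y_i\quad(i\in[n]),\qquad h\leftarrow A(x_1,\dots,x_n),\qquad o\leftarrow h.$$

Its *inner atoms* $x_1<\dots<x_n<h$ are larger than the sources and the output. Sources may coincide with each other, but not with the output. An *inner term* is a term with an inner atom among its arguments. Every other term of $\tau(W)$ is nullary, or has the form $f(y_i)$ or $f(o)$ with $f\in U$.

**Definition 6 (State).** For $\gamma\subseteq\Gamma$ and $\lambda,\mu\subseteq U$, the *boundary* of $W$ is

$$\beta=\gamma\cup\{f(y_i)\mid f\in\lambda,\ i\in[n]\}\cup\{f(o)\mid f\in\mu\}.$$

A *state* for $(\gamma,\lambda,\mu)$ is a set $\sigma$ of inner terms of $\tau(W)$ such that $\beta\cup\sigma\models\tau(W)$, and $\beta\cup\sigma'\not\models\tau(W)^{\beta\cup\sigma}$ for every $\sigma'\subsetneq\sigma$.

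States do not depend on the names of the atoms, nor on which sources coincide. Indeed, all sources have the same label. Moreover, the only inner terms that mention a source are those of the form $f(y_i,x_i)$, and these stay distinct when sources are identified. We may therefore place the same state on different blocks.

Suppose that $M$ is an answer set of $\tau(P)$, and that $W\subseteq P$ is a block whose inner atoms occur nowhere else in $P$. If the sources of $W$ have a common label $\lambda$ and its output has label $\mu$, then the inner terms in $M$ form a state for $(M\cap\Gamma,\lambda,\mu)$. Otherwise we could remove some of them from $M$ and keep a model of the reduct.

We now define the source programs. Let $Z$ be a nonempty set of models of $A$, and let $\nu=2^u$. List the triples $(d,d',z)$ with $0\leq d<d'\leq\nu$ and $z\in Z$ in order of nondecreasing $d$, and let $L$ be their number. The program $P_Z$ contains the chain

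$$q_0\leftarrow,\qquad q_j\leftarrow q_{j-1},o_j\quad(j\in[L]),\qquad \leftarrow{\sim}q_L.$$

For $0\leq d\leq\nu$, the *milestone* $p_d$ is the atom $q_e$, where $e$ is the number of triples with first component below $d$. The milestones are distinct. For the $j$-th triple $(d,d',z)$, the program also contains a block with fresh inner atoms and output $o_j$. Its $i$-th source is $p_d$ if $i\in z$, and $p_{d'}$ otherwise. Note that

$$p_d\in\{q_0,\dots,q_{j-1}\},\qquad p_{d'}\in\{q_j,\dots,q_L\}.\tag{2}$$

By induction on $j$, every $o_j$ and $q_j$ is derivable, and then so are all inner atoms. Hence $P_Z$ has exactly one answer set, and $\tau(P_Z)$ has at least one.

**Lemma 2.** *Let $M$ be an answer set of $\tau(P_Z)$ and $\gamma=M\cap\Gamma$. Let $\lambda$ be the label of a milestone and $\mu$ the label of an output. Then there are at most $t$ states for $(\gamma,\lambda,\mu)$.*

*Proof.* Take $n+1$ disjoint copies of $P_Z$ and the corresponding copies of $M$. The translations of these copies share only nullary terms, on which the copies of $M$ agree. Let $y_i$ be the given milestone in the $i$-th copy, and let $o$ be the given output in the last copy. Add $\ell$ blocks with sources $y_1,\dots,y_n$, output $o$, and pairwise disjoint sets of fresh inner atoms. The resulting program $P^*$ has exactly one answer set.

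Choose a state for each new block. Let $M^*$ be the union of these states and the copies of $M$. It is a model of $\tau(P^*)$. Any model $J\subseteq M^*$ of $\tau(P^*)^{M^*}$ contains every copy of $M$, because $M$ is an answer set. It thus contains the boundary of every new block, and so it contains the chosen states. Hence $M^*$ is an answer set.

If there are $q$ states, we obtain $q^\ell\leq t^{(n+1)\#P_Z+\ell}$ for all $\ell$. Therefore $q\leq t$. ∎

Let $M$ be an answer set of $\tau(P_Z)$ and $\gamma=M\cap\Gamma$. There are $2^u+1$ milestones, so two of them, $p=p_d$ and $p'=p_{d'}$ with $d<d'$, have the same label $\lambda$. Fix such a pair.

For $z\in Z$, let $W$ be the block of the triple $(d,d',z)$. Let $o$ be its output, $\mu$ the label of $o$, and $\sigma$ its state in $M$. Put $R=P_Z\setminus W$ and

$$E=\{f(p),f(p'),f(o)\mid f\in U\}.$$

The programs $\tau(R)$ and $\tau(W)$ share only terms in $\Gamma\cup E$. We summarize the behavior of $\tau(R)$ by

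$$C=\{J\cap E\mid \gamma\subseteq J\subseteq M,\ J\models\tau(R)^M\}\setminus\{M\cap E\}.$$

The tuple $\pi=(\gamma,\lambda,\mu,\sigma,C)$, taken up to the names of $p$, $p'$, $o$, and the inner atoms, is the *profile* of $z$.

A profile can be tried on other inputs by rewiring the block. For $z'\subseteq[n]$, let $V(z')$ consist of the rules

$$x_i\leftarrow p'\quad(i\in[n]),\qquad x_i\leftarrow p\quad(i\in z'),\qquad h\leftarrow A(x_1,\dots,x_n),\qquad o\leftarrow h,$$

with the inner atoms of $W$. This is the union of two blocks. One has all sources equal to $p'$. The other has source $p$ at the positions in $z'$ and source $p'$ elsewhere. In particular, $W\subseteq V(z)$.

Let $N$ be the union of $\gamma$, of $M\cap E$, and of the two instances of $\sigma$ in which all sources are $p$ and all sources are $p'$, respectively. The set $N$ is determined by $\pi$. It places the state $\sigma$ on every block with these inner atoms, output $o$, and sources in $\{p,p'\}$. Hence $N\models\tau(V(z'))$ for all $z'$, and $N$ agrees with $M$ on the terms of $\tau(W)$.

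**Definition 7 (Acceptance).** The profile $\pi$ *accepts* $z'$ if there is no $J$ with $\gamma\subseteq J\subseteq N$, $J\models\tau(V(z'))^N$, and $J\cap E\in C$.

**Lemma 3.** *Let $\pi$ be the profile of $z$.*

1. *$\pi$ accepts $z$.*
2. *If $\pi$ accepts $z'$, then $z'\models A$.*

*Proof (item 1).* Let $Y$ be the set of all terms with an inner atom of $W$ as an argument. None of them occurs in $\tau(R)$. Suppose that $J$ witnesses that $z$ is not accepted. By the definition of $C$, there is a model $J_R$ of $\tau(R)^M$ with $\gamma\subseteq J_R\subseteq M$ and $J_R\cap E=J\cap E\neq M\cap E$.

The set $(J_R\setminus Y)\cup(J\cap M\cap Y)$ agrees with $J_R$ on the terms of $\tau(R)$, and with $J$ on the terms of $\tau(W)$. Since $W\subseteq V(z)$, it is a model of $\tau(P_Z)^M$. It is also a proper subset of $M$, a contradiction. ∎

*Proof (item 2).* Let $P'$ be the union of $R$, of $V(z')$, and of a disjoint copy of $P_Z$. Let $M'$ consist of $M\setminus Y$, the terms of $N\cap Y$ that occur in $\tau(V(z'))$, and the corresponding copy of $M$. Then $M'$ agrees with $M$ on the terms of $\tau(R)$, with $N$ on those of $\tau(V(z'))$, and with the copy of $M$ on those of the copy. So $M'\models\tau(P')$.

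Let $J\subseteq M'$ be a model of $\tau(P')^{M'}$. We show that $J=M'$ in four steps.

First, $J$ contains the copy of $M$, and hence $\gamma$.

Second, $J\cap M\models\tau(R)^M$ and $J\cap N\models\tau(V(z'))^N$, and both sets meet $E$ in $J\cap E$. If this set differed from $M\cap E$, it would belong to $C$, contrary to acceptance. Thus $J\cap E=M\cap E$.

Third, $J$ now contains the boundaries of the two blocks that form $V(z')$. By Definition 6 it contains their states, whose union is $M'\cap Y$.

Fourth, the set $(J\cap M)\cup(M\cap Y)$ agrees with $J$ on the terms of $\tau(R)$ and with $M$ on those of $\tau(W)$. It is thus a model of $\tau(P_Z)^M$, and so it equals $M$. Hence $J$ contains $M\setminus Y$.

It follows that $M'$ is an answer set of $\tau(P')$. Therefore $P'$ has an answer set.

Suppose that $z'\not\models A$, and let $o=o_j$. From the set of all atoms of $P'$, remove $q_j,\dots,q_L$, the atoms $o$ and $h$, and the atoms $x_i$ with $i\notin z'$. By (2), $p'$ has been removed. Every rule whose head has been removed now has a false body. So $q_L$ is not in the least model of the rules with nonempty heads, and the constraint $\leftarrow{\sim}q_L$ leaves $P'$ without answer sets. This is a contradiction. ∎

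**Lemma 4.** *The family of sets accepted by a profile has a Horn definition of size $2^{3u}\cdot b\cdot O(s+cn)$.*

*Proof.* Fix $\alpha\in C$. For each rule $r$ of $V([n])$, take the rules of $\tau(r)^N$ and delete their negative literals. If $r$ is $x_i\leftarrow p$, add the input atom $a_i$ to each of their bodies. Set the terms in $\gamma\cup\alpha$ to true. Set the terms in $E\setminus\alpha$ and all terms outside $N$ to false, and simplify.

The result is a set $Q_\alpha$ of clauses of size $O(s+cn)$ and branching at most $b$. Inputs occur only in bodies. Hence $Q_\alpha\cup\{a_i\mid i\in z'\}$ is satisfiable exactly if some $J$ as in Definition 7 has $J\cap E=\alpha$.

By keeping one atom in each disjunctive head of $Q_\alpha$, we obtain at most $b$ sets of Horn clauses. The profile accepts $z'$ exactly if all these sets, for all $\alpha\in C$, are unsatisfiable together with $\{a_i\mid i\in z'\}$. There are at most $2^{3u}b$ sets in total.

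Rename their non-input atoms apart. In each set, fill the empty heads with one fresh atom, which is then derivable exactly if that set is unsatisfiable with the given inputs. Finally, add a rule that derives $g$ from all these fresh atoms. ∎

*Proof of Theorem 1.* Let $Z$ be the set of all models of $A$, and fix $M$, $p$, and $p'$ as above. The profiles of the members of $Z$ have the same $\gamma$ and $\lambda$. There are at most $2^u$ choices for $\mu$, at most $t$ further choices for $\sigma$ by Lemma 2, and at most $2^{2^{3u}}$ choices for $C$.

By Lemma 3, a set is a model of $A$ exactly if one of these profiles accepts it. Take the union of their Horn definitions, sharing only the inputs and $g$. This is a Horn definition of $A$ of size

$$2^u\cdot t\cdot2^{2^{3u}}\cdot2^{3u}\cdot b\cdot O(s+cn).$$

The claim follows from $u=O(c)$. ∎

A Horn definition can itself be used as a compilation of overhead 4, as shown in Theorem 4 below. This determines the optimal size.

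**Corollary 1.** *Fix $c\geq4$. For a monotone atom $A$ of arity $n$, let $s(A)$ be the least size of a parsimonious, disjunction-free compilation with overhead $c$. Then $s(A)+n=\Theta(\mathit{hs}(A)+n)$, with constants that depend only on $c$.*

Combining Theorem 1 with (1) gives the following bound.

**Corollary 2.** *Fix $c$. Every compilation for $\mathit{PM}_k$ with overhead $c$, size $s$, branching $b$, and multiplicity $t$ satisfies $s\cdot b\cdot t\geq2^{k^{1/3-o(1)}}$.*

A program of size $s$ with $d$ disjunctive rules has branching at most $s^d$. At constant overhead and polynomial size, a parsimonious compilation thus needs $k^{1/3-o(1)}$ disjunctive rules for one matching atom. A disjunction-free compilation needs multiplicity $2^{k^{1/3-o(1)}}$.

The size bound also holds if the target language has choice rules and weight rules with non-negative weights. Beimel and Weinreb (2006) show that threshold functions with such weights have monotone circuits of size polynomial in the number of inputs. After naming negative literals by fresh atoms, each weight rule can thus be replaced by a Horn definition of polynomial size. A choice rule $\{a\}\leftarrow B$ can be replaced by $a\leftarrow B,{\sim}\bar a$ and $\bar a\leftarrow{\sim}a$. These replacements work rule by rule, preserve the number of answer sets, and keep the overhead constant.

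**Example 2.** The obstacle also arises for atoms that query an ontology, an application proposed by Alviano and Faber (2014). Consider the $\mathcal{ALC}$ axioms

$$G\sqsubseteq\forall\mathit{edge}.G,\qquad \neg G\sqsubseteq\forall\mathit{edge}.\neg G,$$

$$(G\sqcap D)\sqcup(\neg G\sqcap\neg D)\sqsubseteq\forall\mathit{next}.\neg D,\qquad (G\sqcap\neg D)\sqcup(\neg G\sqcap D)\sqsubseteq\forall\mathit{next}.D.$$

Let $v_1,\dots,v_{2k}$ be the vertices of $K_{k,k}$, and let $v_{2k+1}$ be a further individual. Assert $\neg D(v_1)$, $D(v_{2k+1})$, and all $\mathit{next}(v_i,v_{i+1})$. The generalized atom supplies the *edge* assertions and asks for inconsistency.

A model selects, by means of $G$, a union of connected components with an odd number of vertices. So the atom holds exactly if all components have even size. This monotone property is easy to test, but requires monotone circuits of size $2^{k^{\Omega(1)}}$ (Cavalar et al. 2025, Theorem 2). By Corollary 1, parsimonious and disjunction-free compilations of constant overhead have size $2^{k^{\Omega(1)}}$ as well.

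A translation may also be told the number of atoms in the program, and let its overhead grow with this number. The next result covers this case.

**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. Let $A$ be monotone of arity $n$, and let $\tau$ be a disjunction-free compilation with overhead $c$ and size $s$. Suppose that $\tau$ preserves the number of answer sets of all $A$-programs with at most $2^{\kappa c}sn^2$ atoms. Then*

$$\mathit{hs}(A)\leq2^{2^{\kappa c}}\cdot n\cdot(s+n).$$

*Proof.* Put $r=|\Gamma|+1$, and use only sets $Z$ with $|Z|\leq r$. Lemma 1 does not depend on correctness. Lemma 2, with $t=1$, needs correctness only for $P^*$ with $\ell=1$. Apart from that, we used correctness only for $P_Z$ and for the program $P'$ in Lemma 3. All these programs have $O(r\nu^2n^2)=2^{O(c)}sn^2$ atoms.

For $\gamma\subseteq\Gamma$, consider all profiles with first component $\gamma$ that arise from such sets $Z$. Let $A_\gamma$ be the family of sets that at least one of them accepts. By Lemma 2, there are at most $2^{2u}2^{2^{3u}}$ of these profiles. Lemma 4 gives $\mathit{hs}(A_\gamma)\leq2^{2^{O(c)}}(s+n)$. By Lemma 3, we have $A_\gamma\subseteq A$, and any $r$ models of $A$ lie in a common $A_\gamma$.

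For every nonempty $X\subseteq A$, counting $r$-tuples yields

$$|X|^r\leq\sum_{\gamma\subseteq\Gamma}|X\cap A_\gamma|^r.$$

There are fewer than $2^r$ summands, so some $A_\gamma$ contains at least half of $X$. Applying this repeatedly to the models not yet covered, we write $A$ as a union of at most $n+1$ families $A_\gamma$. The union of their Horn definitions has the stated size. ∎

**Corollary 3.** *Fix a positive integer $d$ and let $m=k^{d+5}$. Every disjunction-free compilation for $\mathit{PM}_k$ of size at most $k^d$ that preserves the number of answer sets of programs with at most $m$ atoms has overhead $\Omega(\log m)$.*

*Proof.* If $2^{\kappa c}\leq k^{1/4}$, then Theorem 2 applies and gives $\mathit{hs}(\mathit{PM}_k)\leq2^{k^{1/4}}k^{O(1)}$. For large $k$ this contradicts (1). ∎

## Non-Convex Atoms

For non-convex atoms, neither size nor duplication of answer sets can replace disjunction. The following parameter gives a lower bound on the amount needed.

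**Definition 8.** Let $A$ be non-convex of arity $n$, and let $z\models A$. A family of subsets of $z\cup\{n+1\}$ is *scattered* if each member satisfies the rule $n+1\leftarrow A(1,\dots,n)$, but no intersection of two or more distinct members does. Let $\chi(A)$ be the largest size of a scattered family, over all $z\models A$.

**Example 3.** Suppose that $z_0\subset z_1\subset z$, where $z_0$ and $z$ satisfy $A$ and $z_1$ does not. Then $\{z_1,\ z_0\cup\{n+1\}\}$ is scattered. Hence $\chi(A)\geq2$ for every non-convex atom. For $\mathit{COUNT}\neq k$ with $0<k<n$, the $k$-subsets of $[n]$ together with $\{n+1\}$ form a scattered family. So $\chi\geq\binom nk+1$ for this atom.

**Theorem 3.** *Let $A$ be non-convex. Every compilation for $A$ that preserves consistency has branching at least $\chi(A)$, whatever its size and overhead. The same holds if source programs are read under the SFLP semantics.*

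*Proof.* Fix $z\models A$ and a scattered family of size $\chi=\chi(A)$. Take $\ell$ disjoint copies of the $A$-rule, and let $V$ be the union of the copies of $z\cup\{n+1\}$. Let $\Omega$ consist of the $\chi^\ell$ subsets of $V$ obtained by choosing one member of the family in each copy. The program $B$ consists of the $\ell$ rules, the rules $v\leftarrow w$ for $v\in V$, and the constraint $\leftarrow{\sim}w$, where $w$ is fresh.

For $X\subseteq\Omega$, the program $H_X$ has a fresh atom $e_K$ for each $K\subseteq V$, and the following rules:

- $e_\emptyset\leftarrow$, and $e_{K\cup\{v\}}\leftarrow e_K,v$ for $v\in V\setminus K$;
- $w\leftarrow e_K$, if no member of $X$ includes $K$;
- $v\leftarrow e_K$, if some member of $X$ includes $K$ and all such members contain $v$.

If a model of $H_X$ omits $w$ and meets $V$ in $K$, then it contains $e_K$. So $K$ is the intersection of a nonempty subfamily of $X$. Conversely, every $K\in X$ extends to such a model by adding the atoms $e_{K'}$ with $K'\subseteq K$.

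Define $H'_X$ in the same way with other fresh atoms, and put $P(X,X')=B\cup H_X\cup H'_{X'}$. We claim that

$$P(X,X')\text{ has an answer set if and only if }X\cap X'=\emptyset.\tag{3}$$

Every model contains $w$, hence $V$, and hence all the fresh atoms. No other atom occurs in a head, so this set is the only candidate. It is a model, and its reduct contains every rule but the constraint. A smaller model of the reduct must omit $w$. A common member of $X$ and $X'$ yields such a model.

Conversely, let such a model meet $V$ in $K$. Then $K$ is an intersection of members of $X$, and also an intersection of members of $X'$. An intersection of two or more distinct members of $\Omega$ violates one of the $\ell$ rules, because the family is scattered. So $K\in X\cap X'$, which proves (3).

For the SFLP semantics, add $a\leftarrow a$ to each of $B$, $H_X$, and $H'_{X'}$ for each of its atoms. This leaves the FLP answer sets unchanged and makes the two semantics agree. The rest of the proof applies in both cases.

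Let $\Sigma$ be the set of terms all of whose arguments are atoms of $B$. There are finitely many function symbols, so $|\Sigma|$ is bounded by a polynomial in $\ell$. Call the rules of $\tau(B\cup H_X)$ *left* rules and those of $\tau(H'_{X'})$ *right* rules. Left and right rules share only terms in $\Sigma$. All disjunctive rules lie in $\tau(B)$, which has branching at most $b^\ell$ and mentions only terms in $\Sigma$.

For each $X\subseteq\Omega$, choose an answer set $M_X$ of $\tau(P(X,\Omega\setminus X))$. A *selection* keeps one head atom from $M_X$ in every disjunctive rule of the reduct. There are at most $b^\ell$ selections, and they depend only on $M_X\cap\Sigma$. After deleting negative literals, each selection turns the reduct into a definite program. Its least model is contained in $M_X$ and satisfies the reduct, so it equals $M_X$.

For each selection, fix a derivation of $M_X$ that derives every term once. Note the order in which the terms of $\Sigma$ appear in it, and mark each of them left or right according to the rule used. The *record* of $X$ consists of $M_X\cap\Sigma$ and these marked orders. The number of possible records is at most

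$$2^{|\Sigma|}\big(|\Sigma|!\,2^{|\Sigma|}\big)^{b^\ell}=2^{b^\ell\ell^{O(1)}}.$$

Suppose that distinct sets $X$ and $X'$ have the same record, where $X\not\subseteq X'$. Put $P=P(X,\Omega\setminus X')$. Let $M$ agree with $M_X$ on $\Sigma$ and on the terms of the left rules of $\tau(P)$, agree with $M_{X'}$ on the terms of its right rules, and contain nothing else. Then $M\models\tau(P)$.

Let $J\subseteq M$ satisfy $\tau(P)^M$. Choose a selection that keeps a head atom from $J$ wherever possible. Then $J$ is closed under the resulting definite rules. Consider the order recorded for this selection. In the derivation for $X$, terms outside $\Sigma$ that occur in left rules are derived by left rules only. So a term marked left follows from earlier terms of $\Sigma$ by the left rules. Likewise, by the derivation for $X'$, a term marked right follows from earlier terms of $\Sigma$ by the right rules.

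Induction along the order gives $M\cap\Sigma\subseteq J$. Every remaining term of $M$ follows from $M\cap\Sigma$ by the rules of one side. Hence $J=M$, and $\tau(P)$ has an answer set. This contradicts (3).

All $2^{\chi^\ell}$ records are therefore distinct. So $\chi^\ell\leq b^\ell\ell^{O(1)}$, and letting $\ell$ grow gives $\chi\leq b$. ∎

For $\mathit{COUNT}(\{a,b\})\neq1$, the running example of Alviano and Faber (2014), the theorem requires branching at least 3. Their FLP rewriting of this atom has a single disjunctive rule, with three head atoms, so its branching is optimal.

For $\mathit{COUNT}\neq\lfloor n/2\rfloor$ with $n\geq2$, the branching is at least $2^n/(n+1)$. With heads of at most two atoms, at least $n-\log_2(n+1)$ disjunctive rules are needed. Alviano, Faber, and Gebser (2015) use $n$.

## Compilation

We now give the constructions that complement the lower bounds. They adapt known techniques:

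1. normalization by monotone circuits (Bomanson, Gebser, and Janhunen 2014);
2. saturation (Eiter and Gottlob 1995; Alviano, Faber, and Gebser 2015; Redl 2019);
3. unfolding (Son, Pontelli, and Elkabani 2006), here with a guessed instance;
4. level rankings (Janhunen 2006; Niemelä 2008; Janhunen 2023).

Let $\mathit{cs}(A)$ be the size of a smallest Boolean circuit for $A$, with negation allowed.

**Theorem 4.** *For an atom $A$ of arity $n$, the following compilations exist under the FLP semantics. The first three leave small rules unchanged. The fourth depends on a number $m\geq2$ and is correct for programs with at most $m$ atoms.*

| Item | Atom | Overhead | Size | Branching | Multiplicity |
|---|---|---|---|---|---|
| 1 | monotone | 4 | $\mathit{hs}(A)+3$ | 1 | 1 |
| 2 | arbitrary | 4 | $O(\mathit{cs}(A)+n)$ | $2^n$ | 1 |
| 3 | convex | 4 | $O(\mathit{cs}(A)+n)$ | 1 | $2^n$ |
| 4 | convex | $O(\log m)$ | $O(\mathit{cs}(A)+n\log m)$ | 1 | 1 |

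For monotone atoms with polynomial circuits, any one of the four resources thus suffices to keep the other three small.

The proofs use *tests*. For a Boolean function $\varphi$ of some atoms, add $\bar v\leftarrow{\sim}v$ for each argument $v$, and take a circuit that computes $\varphi$ from the fresh atoms $\bar v$. Define a fresh atom for each gate by the obvious normal rules, and write $[\varphi]$ for the output atom. These rules are acyclic, so minimality forces the fresh atoms to take their intended values. The true ones then follow from the reduct of the test alone.

*Proof (items 1 and 2).* We replace $h\leftarrow A(x_1,\dots,x_n)$ by $h\leftarrow g$ and a program $G$ over the $x_i$ and fresh atoms, among them $g$. It suffices to find, for each interpretation $I$ of the old atoms, a set $e(I)$ of fresh atoms with two properties.

(a) $e(I)$ is the only set $Y$ of fresh atoms such that $I\cup Y\models G$ and $I\cup Y'\not\models G^{I\cup Y}$ for all $Y'\subsetneq Y$.

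(b) For each $J\subseteq I$, some $Y\subseteq e(I)$ satisfies $J\cup Y\models G^{I\cup e(I)}$. All such $Y$ contain $g$ if and only if both $I$ and $J$ satisfy $A(x_1,\dots,x_n)$.

Indeed, by (a), every answer set of the new program has the form $I\cup e(I)$. By (a) and (b), we have $g\in e(I)$ exactly if $I$ satisfies the generalized atom. So $I\cup e(I)$ is a model of the new program exactly if $I$ is a model of the old one. By (a), a smaller model of the new reduct has an old part $J\subsetneq I$. By (b), such a $J$ extends to a model of the new reduct exactly if it satisfies the old reduct. Answer sets thus correspond one to one, and the $A$-rules can be replaced in turn.

For item 1, let $G$ be a smallest Horn definition with inputs $x_i$. Let $e(I)$ be the set of fresh atoms derivable from $I$. Properties (a) and (b) follow from Definition 5 and monotonicity.

For item 2, push the negations of a circuit for $A$ to its inputs. This at most doubles its size. Replace each negated input $x_i$ by a fresh atom $x_i'$, and write the resulting monotone circuit as definite rules with output $y$. Let $G$ consist of these rules, a test $[A]$ for $A(x_1,\dots,x_n)$, and

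$$x_i\vee x_i'\leftarrow[A],\qquad x_i'\leftarrow g\qquad(i\in[n]),\qquad g\leftarrow[A],y.$$

If $I$ does not satisfy the atom, then $g$ and the $x'_i$ are unsupported and the other fresh atoms are determined. Both properties follow.

If $I$ satisfies the atom, every model with old part $I$ contains $x'_i$ whenever $x_i\notin I$. It therefore contains $y$, $g$, and all $x'_i$. This determines $e(I)$ and gives (a). The same argument forces $g$ for every $J\subseteq I$ that satisfies the atom. For any other $J\subseteq I$, take the true test atoms, the $x_i'$ with $x_i\notin J$, and the gates that are then derivable. This omits $y$ and $g$, which proves (b). ∎

*Proof (item 3).* Replace each $A$-rule by the following rules, where the $v_i$, $v_i'$, and $y_i$ are fresh:

$$v_i\leftarrow{\sim}v_i',\qquad v_i'\leftarrow{\sim}v_i,\qquad \leftarrow v_i,{\sim}x_i,\qquad y_i\leftarrow x_i,\qquad y_i\leftarrow{\sim}v_i,$$

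$$h\leftarrow y_1,\dots,y_n,[A(x_1,\dots,x_n)],[A(v_1,\dots,v_n)],\qquad \leftarrow[A(x_1,\dots,x_n)],{\sim}h.$$

The atoms $v_i$ choose a subset $S_r$ of the true arguments of the $A$-rule $r$. An answer set of $\tau(P)$ is determined by its old part $I$ and these choices. It exists exactly if $I\models P$ and $I$ is the least model of the following rules: the small rules of $P^I$ without their negative literals, and $h\leftarrow S_r$ for each $A$-rule $r\in P^I$ whose body holds in $S_r$.

By convexity, every model $J\subseteq I$ of $P^I$ satisfies these rules. So if suitable choices exist, $I$ is an answer set of $P$.

Conversely, let $I$ be an answer set, and iterate $T$ from $\emptyset$. For $r\in P^I$, let $S_r$ be the set of arguments that are true at the first stage satisfying its body. For the other $A$-rules, let $S_r=\emptyset$. These choices are suitable. There are at most $2^n$ choices for each $A$-rule, which gives the multiplicity. ∎

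*Proof (item 4).* Give each atom $a$ a rank $\rho(a)$ of $\lceil\log_2(m+1)\rceil$ bits. Each bit is chosen by two rules $v\leftarrow{\sim}v'$ and $v'\leftarrow{\sim}v$, which are shared by the translations of all rules that mention $a$. Put

$$I=\{a\mid\rho(a)>0\},\qquad L_j=\{a\mid0<\rho(a)\leq j\}.$$

All tests below are functions of the bits. The translation of a rule contains $\leftarrow[\rho(a)>0],{\sim}a$ for each of its atoms $a$. For a constraint with body $B$, it also contains $\leftarrow[I\models B]$. For a rule $h\leftarrow B$, it also contains

$$h\leftarrow[I\models B,\ \rho(h)>0,\ L_{\rho(h)-1}\models B],$$

$$\leftarrow[I\models B,\ \rho(h)=0],\qquad \leftarrow[I\models B,\ \rho(h)\geq2,\ L_{\rho(h)-2}\models B].$$

Each test needs at most two circuits for $B$ and a constant number of comparisons per atom. This gives the stated overhead and size.

A ranking extends to at most one answer set. It extends exactly if three conditions hold:

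- $I\models P$;
- $h\in T(L_{\rho(h)-1})$ for all $h\in I$;
- $h\notin T(L_{\rho(h)-2})$ whenever $\rho(h)\geq2$.

Since $T$ is monotone and maps into $I$, the last two conditions say that $L_{j+1}=T(L_j)$ for all $j\geq0$. As $L_0=\emptyset$, a ranking extends exactly if $I$ is an answer set and $\rho$ records the stages of the fixpoint iteration. There are at most $m$ stages, so each answer set has exactly one such ranking. ∎

Item 3 and Theorem 3 together give an unconditional characterization of convexity.

**Corollary 4.** *Under either the FLP or the SFLP semantics, an atom has a disjunction-free compilation that preserves consistency if and only if it is convex.*

## Conclusion

For the rule-by-rule compilations of Definition 3, two different boundaries govern the use of disjunction. If only consistency matters, disjunction can be avoided exactly for convex atoms. If the number of answer sets matters and the overhead is constant, a monotone atom can be compiled compactly without disjunction exactly if it has small monotone circuits. Polynomial-time atoms can fail this condition. They then require many disjunctive rules, many duplicate answer sets, or a growing cost for the normal rules. The results on monotone atoms use only convex, disjunction-free source programs, so they hold for FLP, SFLP, and PSP alike.

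Monotone circuit bounds have been applied before to Datalog (Afrati, Cosmadakis, and Yannakakis 1995), to decompositions of global constraints (Bessiere et al. 2009), and to query rewriting (Kikot et al. 2012). The result of Bessiere et al. is the closest in form, and it also uses matchings. There, however, the computation is performed by unit propagation, which is monotone from the outset. Our target programs can evaluate any circuit, and item 3 of Theorem 4 shows that the lower bound disappears if answer sets may be duplicated freely. Monotonicity has to be recovered from the bound on their number, which is the purpose of Lemmas 2 and 3.

The use of Ramsey's theorem to remove dependence on names follows an idea familiar from distributed computing (Naor and Stockmeyer 1995). The counting in Theorem 3 is the fooling-set argument for set disjointness (Kushilevitz and Nisan 1997). Eiter et al. (2004) identified closure under intersection as the condition for removing disjunction under strong equivalence, without auxiliary atoms.

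Several questions remain. We have determined the optimal size for monotone atoms, but not for all convex atoms. We do not know the optimal branching for every non-convex atom. The constant in Theorem 1 is doubly exponential in the overhead and may be far from optimal. Finally, our lower bounds do not cover translations that introduce disjunction into normal rules, or whose output grows with the length of the names of atoms.
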